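# A Sharp Threshold for the Signal-to-Noise Ratio of Sequential Monte Carlo Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting nonlinear latent dynamics with variational Sequential Monte Carlo usually relies on a gradient estimator that ignores resampling. Moretti et al. argued that its signal-to-noise ratio grows like $\sqrt K$ in the number of particles. We determine the joint dependence on $K$ and the sequence length $T$. Under mixing and boundedness conditions, we expand the mean and variance to every order in $1/K$, with no constraint linking $K$ to $T$. For stationary inputs the outcome depends on the mean-square growth rate $\rho$ of the proposal Jacobians along posterior paths. If $\rho<1$, the signal-to-noise ratio scales as $\sqrt{KT}$ with an exact constant, and the variance remainder improves from $O(T^2/K^2)$ to $O(T/K^2)$. If $\rho>1$ and the model is nondegenerate, the variance grows like $\rho^T/K$ and this law fails. For proposals that share the model's transition network, the threshold is an explicit encoder variance.

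## 1 INTRODUCTION

A recording from an excitable cell may contain thousands of time points, while the particle filter used to fit a model to it may carry a few dozen particles. The dynamics of interest, such as spike initiation or chaotic motion, also amplify small perturbations. An analysis of training should therefore allow long sequences and locally expanding dynamics.

Variational Sequential Monte Carlo (SMC) maximizes the expected logarithm of a particle likelihood estimate (Maddison et al., 2017; Le et al., 2018; Naesseth et al., 2018). In practice one uses the estimator $\Delta_K$ that differentiates this logarithm with the resampling indices held fixed. A common measure of its quality is the signal-to-noise ratio

$$\mathrm{SNR}_K=|\mathbb E\Delta_K|\big/\sqrt{\operatorname{Var}\Delta_K}.$$

Without resampling, the SNR of the proposal gradient decays with $K$ (Rainforth et al., 2018). With resampling, (Moretti et al., 2019a, Proposition 1) states a rate of $\sqrt K$, and the statement reappears in (Moretti et al., 2019b). Its leading variance term is a Cauchy–Schwarz bound summed over all pairs of times, and its remainder is $O(T^2/K^2)$. For a signal of order $T$, it shows no benefit from a longer recording.

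This paper makes three contributions. First, we expand the mean and variance of $\Delta_K$ to every order, with exact leading coefficients and with remainders controlled at every horizon. Second, we prove a $\sqrt{KT}$ law below a stability threshold and show that it fails above the same threshold. Third, we express the threshold in terms of the encoder variance for the Smoothed Variational Objective (SVO) proposal of (Moretti et al., 2019a). Our hypotheses are stronger than their four-moment condition. We show that some strengthening is unavoidable.

Section 2 reviews earlier work. Section 3 defines the estimator and states the results, Section 4 gives examples, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 RELATED WORK

SNR asymptotics are well developed for importance weighted bounds, where the samples do not interact (Rainforth et al., 2018; Daudel et al., 2026). For SMC, (Corenflos et al., 2021) identifies the limit of $\mathbb E\Delta_K$ for model parameters and shows that it differs from the score. (Mastrototaro & Olsson, 2024) studies the long-run mean gradient at fixed $K$. (Tan et al., 2024) places the bootstrap version of $\Delta_K$ in a discounted family and bounds its bias and mean squared error from above. Other work changes the estimator, using backward kernels (Del Moral et al., 2015) or relaxed resampling (Cumlin & Chatterjee, 2026). We know of no earlier exact joint limit in $K$ and $T$ for the SNR of $\Delta_K$, and of no matching converse.

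The link between Jacobian products and exploding gradients is known for recurrent networks and simulators (Metz et al., 2021; Mikhaeil et al., 2022). Generalized teacher forcing (Hess et al., 2023) damps these products by interpolating with a state inferred from the data. The SVO encoder acts in the same way.

Our proofs borrow several ideas. (Karjalainen et al., 2023) uses Hellinger distances to show that a strongly mixing particle filter forgets in $O(\log K)$ steps. We extend that argument to Gaussian kernels and to weights that depend on the parent, using a Poisson representation of resampling. The polynomial structure of unnormalized particle moments is due to (Del Moral et al., 2009). Controlling such polynomials through Markov's inequality follows the random matrix work of (Chen et al., 2024). Our comparison of ancestral lines with the posterior is related to (Andrieu et al., 2018; Huggins & Roy, 2019), and the martingale decompositions are standard (Del Moral, 2004). We prove each version that we use.

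## 3 METHODS

### 3.1 PRELIMINARIES

#### 3.1.1 STATE SPACE MODELS AND SMC

Fix observations $x_{1:T}$ and a starting point $z_0\in\mathbb R^d$. Let $f_t$ be the transition density and $g$ the emission density. The proposal $q_t$ may depend on all the observations. A random initial state corresponds to $f_1$ and $q_1$ that ignore $z_0$. The weights are

$$w_t(z,z')=f_t(z'|z)\,g(x_t|z')/q_t(z'|z).$$

For a law $\nu$ of $z_{0:s}$, define the posterior

$$\Pi^\nu_{s,t}(dz_{0:t})\propto\nu(dz_{0:s})\prod_{u=s+1}^t q_u(z_u|z_{u-1})\,w_u(z_{u-1},z_u)\,dz_u .$$

We write $\Pi^z_{s,t}$ when $z_s=z$ is fixed, and set $\Pi_t=\Pi^{z_0}_{0,t}$.

The particle filter uses multinomial resampling at every step. Let $\mathcal F_t$ be its history up to the weighting at time $t$, and put $\Pi^K_0=\delta_{z_0}$. Given $\mathcal F_{t-1}$, the paths $X_t^1,\dots,X_t^K$ are independent draws from $\Pi^K_{t-1}\otimes q_t$. With $w_t^k$ their weights,

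$$\Pi_t^K=\frac{\sum_k w_t^k\delta_{X_t^k}}{\sum_k w_t^k},\qquad \hat Z_t=\frac1K\sum_k w_t^k .$$

#### 3.1.2 THE GRADIENT ESTIMATOR

Let $\vartheta$ be a scalar parameter of the encoder, transition or decoder. Suppose the proposal is reparameterized as $z'=r_t(z,\epsilon;\vartheta)$, injectively in $\epsilon$. At fixed $\epsilon$, put

$$J_t=\partial_z r_t,\qquad b_t=\partial_\vartheta r_t,\qquad a_t=\nabla_z[\log w_t(z,r_t)],\qquad \xi_t=\partial_\vartheta[\log w_t(z,r_t)].$$

We regard these as functions of $(z_{t-1},z_t)$. Along a path, the derivatives of the state and of the log weight satisfy

$$D_0=0,\qquad D_t=J_tD_{t-1}+b_t,\qquad \ell_t=a_t^\top D_{t-1}+\xi_t .$$

Differentiating $\sum_t\log\hat Z_t$ with the ancestors held fixed gives

$$\Delta_K=\sum_{t=1}^T G_t,\qquad G_t=\Pi_t^K(\ell_t).$$

### 3.2 ASSUMPTIONS AND EFFECTIVE HORIZON

Let $\mathbb E_z$ denote expectation over $z'\sim q_t(\cdot|z)$. We assume that there are $B\ge1$ and $\delta\in(0,1]$ such that the following hold for all $t$ and $z$.

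- **(A1)** $0<\underline q_t(z')\le q_t(z'|z)\le\overline q_t(z')$ for functions with $\int\overline q_t^{\,2}/\underline q_t\le B$.
- **(A2)** $0<w_t\le B$ and $\mathbb E_z w_t^{-\delta}\le B$.
- **(A3)** $\|J_t\|\le B$ and $\mathbb E_z(|a_t|^4+|b_t|^4+|\xi_t|^4)\le B$.

These conditions allow Gaussian noise on $\mathbb R^d$, weights arbitrarily close to zero, and expanding Jacobians. We measure expansion by

$$\lambda_{s,t}=\sup_z\Pi^z_{s,t}\big(\|J_t\cdots J_{s+1}\|^2\big),\qquad\lambda_{t,t}=1 .$$

For $\varepsilon>0$, the *effective horizon* is

$$H=\sum_{t=1}^T M_t,\qquad M_t=\sum_{s=0}^{t-1}e^{\varepsilon(t-1-s)}\lambda_{s,t-1}\ge1 .$$

If $\lambda_{s,t}$ decays exponentially in $t-s$, then $H=O(T)$ for small $\varepsilon$.

### 3.3 GRADIENT MOMENTS AND SIGNAL-TO-NOISE RATIO

The first result needs neither stationarity nor decay of the Jacobian products.

**Proposition 1.** *Assume (A1)–(A3) and fix $\varepsilon>0$. There are $K_0=K_0(B,\delta,\varepsilon)$ and coefficients $\mu_{j,T},v_{j,T}$ independent of $K$ such that, for all $m\ge1$, $T\ge1$ and $K\ge K_0$,*

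$$\Big|\mathbb E\Delta_K-\sum_{j=0}^{m-1}\frac{\mu_{j,T}}{K^j}\Big|\le\frac{C_m\sqrt{TH}}{K^m},\qquad \Big|\operatorname{Var}\Delta_K-\sum_{j=1}^{m-1}\frac{v_{j,T}}{K^j}\Big|\le\frac{C_mH}{K^m}. \tag{1}$$

*Here $C_m$ depends only on $B,\delta,\varepsilon,m$. With $\eta_s=\Pi_{s-1}\otimes q_s$ and $\bar\ell_t=\ell_t-\Pi_t(\ell_t)$, the leading coefficients are*

$$\mu_{0,T}=\sum_{t=1}^T\Pi_t(\ell_t),\qquad v_{1,T}=\sum_{s=1}^T\eta_s(\Phi_s^2),\qquad \Phi_s=\sum_{t=s}^T\frac{\Pi_t(dz_{0:s})}{\eta_s(dz_{0:s})}\,\mathbb E_{\Pi_t}[\bar\ell_t\mid z_{0:s}]. \tag{2}$$

When $H=O(T)$, this gives $\operatorname{Var}\Delta_K=v_{1,T}/K+O(T/K^2)$ with $v_{1,T}=O(T)$. If $|\mu_{0,T}|$ and $v_{1,T}$ are also bounded below by multiples of $T$, then

$$\mathrm{SNR}_K=\sqrt K\,\frac{|\mu_{0,T}|}{\sqrt{v_{1,T}}}\big(1+O(1/K)\big)\asymp\sqrt{KT},\qquad\text{uniformly in }T .$$

To locate the boundary of this regime, suppose that $(q_t,w_t,J_t,a_t,b_t,\xi_t)$ is a fixed function of an input $y_t$, and that $(y_t)$ is stationary and ergodic. For example, $y_t$ may be a window of observations around time $t$. We write $\mathbf E$ for the average over inputs, while $\mathbb E$ and $\operatorname{Var}$ still refer to the particles. Suprema over $z$ are assumed measurable, as they are by continuity in Section 4.1. Define

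$$\rho=\limsup_{n\to\infty}(\mathbf E\lambda_{0,n})^{1/n}. \tag{3}$$

A converse needs parameters that move the state and weights that respond to this movement.

- **(A4)** There are $d$ parameters, each satisfying (A3), whose vectors $b_t$ are the columns of a constant invertible matrix $\mathbf b$. Moreover, for all $t$, $z$ and $v\in\mathbb R^d$,
$$\inf_{\zeta\in\mathbb R}\mathbb E_z\big[w_t^2(a_t^\top v-\zeta)^2\big]\ge B^{-1}\,\mathbb E_z|J_tv|^2 .$$

For the corresponding estimators $\Delta_K^1,\dots,\Delta_K^d$, put

$$S_{K,T}=\sum_i\mathbf E\big[(\mathbb E\Delta_K^i)^2\big],\qquad V_{K,T}=\sum_i\mathbf E\operatorname{Var}\Delta_K^i .$$

The ratio $S_{K,T}/V_{K,T}$ is the squared SNR of this block of parameters.

**Proposition 2.** *Assume (A1)–(A3), with stationary ergodic inputs.*

*(i) Let $\rho<1$. For small $\varepsilon$, almost surely $H=O(T)$. There are constants $\bar\mu,\bar v$ such that $\mu_{0,T}/T\to\bar\mu$ and $v_{1,T}/T\to\bar v$ almost surely. If $\bar v>0$, then almost surely*

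$$\frac{\mathrm{SNR}_K}{\sqrt{KT}}\longrightarrow\frac{|\bar\mu|}{\sqrt{\bar v}}\qquad\text{as }K,T\to\infty\text{ at arbitrary relative rates.}$$

*(ii) Let $\rho>1$ and assume (A4). For every sufficiently small $\varepsilon>0$ there are $K_0$ and an infinite set $\mathcal T$ of horizons such that the following hold for all $K\ge K_0$.*

- *(a) For $T\in\mathcal T$, $\;e^{-\varepsilon T}\rho^T/K\le V_{K,T}\le e^{\varepsilon T}\rho^T/K$.*
- *(b) $\liminf_{T\to\infty}S_{K,T}/V_{K,T}\le CK$, so the gain from the horizon is lost.*
- *(c) Suppose also that some set $\mathcal O$ has $J_t(z,\cdot)=0$ for $z\in\mathcal O$, and $q_t(\mathcal O|z)\ge1/B$ for all $t,z$. Then $S_{K,T}/V_{K,T}\le Ke^{-cT}$ for $T\in\mathcal T$, with $c>0$ independent of $K$.*

*If (3) is a limit, $\mathcal T$ can be taken to contain all large $T$.*

For constant or independent inputs, (3) is a limit by Fekete's lemma, since Lemma 1 gives $\lambda_{0,n+n'}\le C\lambda_{0,n}\lambda_{n,n+n'}$. In case (c), keeping the SNR bounded away from zero requires exponentially many particles.

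## 4 EXAMPLES

### 4.1 SVO WITH SHARED EVOLUTION

Consider the Gaussian model and product proposal

$$f_t(\cdot|z)=\mathcal N(\psi(z),\Sigma),\qquad g(\cdot|z)=\mathcal N(\mathbf Wz+\upsilon(z),\Gamma),\qquad q_t(z'|z)\propto f_t(z'|z)\,\mathcal N(z';\gamma_t,\Lambda).$$

Here $\gamma_t$ is the encoder output, and the covariances are constant and positive definite.

**Proposition 3.** *Let $\psi$ and $\upsilon$ be bounded and $C^1$, with bounded derivatives in $z$ and $\vartheta$. Let $x_t$, $\gamma_t$ and $\partial_\vartheta\gamma_t$ be uniformly bounded, and suppose $\mathbf W^\top\Gamma^{-1}\mathbf W\succ\Lambda^{-1}$. Then (A1)–(A3) hold, and (A4) holds for an additive bias in $\gamma_t$. The condition in Proposition 2(ii)(c) holds if $\psi$ is constant on some open set. For stationary inputs and $\Lambda=\kappa\Sigma$,*

$$\rho=\Big(\frac{\kappa}{1+\kappa}\Big)^2\rho_\psi,$$

*where $\rho_\psi$ is (3) computed with $\partial_z\psi$ in place of $J_t$. It does not depend on the proposal.*

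If $\rho_\psi\le1$, every admissible $\kappa$ gives the stable regime. Otherwise the threshold is

$$\kappa_*=\frac1{\sqrt{\rho_\psi}-1}.$$

Admissible encoders with $\kappa<\kappa_*$ give variance $O(T/K)$. Those with $\kappa>\kappa_*$ give exponentially growing variance.

Both regimes occur for $d=1$. If $|\psi'|\le1$, then $\rho<1$. For the other regime, take $|\psi|\le1$ with $\psi(z)=\sin\omega z$ on $[0,1]$ and $\psi=0$ outside $[-1,2]$. By Lemma 1(a), the posterior transition densities are bounded below on $[0,1]$ uniformly in $\omega$. Hence $\rho\ge c\int_0^1\psi'(z)^2dz$, which exceeds one for large $\omega$.

### 4.2 MEMORYLESS DYNAMICS

If $\psi$ and the inputs are constant, the $G_t$ are independent and identically distributed, and $H=T$. The mean, the variance and every remainder in (1) are then exactly $T$ times their one-step values. The linear dependence on $T$ therefore cannot be improved.

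### 4.3 THE FOUR-MOMENT STATEMENT

Moments of the weights and their derivatives do not suffice to define the SNR. Take $T=1$, prior $\mathcal N(0,1)$, proposal $\mathcal N(\vartheta,1)$ and likelihood $\exp(-e^{z^4})$. At $\vartheta=0$ we have $\ell_1=-z-4z^3e^{z^4}$, so $w_1$ and its derivative $w_1\ell_1$ are bounded and nonconstant. For large $R$, all particles exceed $R$ with probability at least $e^{-KR^2}$, and then $|\Delta_K|\ge e^{R^4}$. Thus $\mathbb E|\Delta_K|=\infty$ for every $K$.

Eq. (2) also corrects the limiting mean. For $T=2$, the bias sum in (Moretti et al., 2019a, Eq. (35)) is empty, which leaves the score $\Pi_2(\ell_1+\ell_2)$. The actual limit is $\Pi_1(\ell_1)+\Pi_2(\ell_2)$, in agreement with (Corenflos et al., 2021). A high SNR means that this surrogate gradient is estimated accurately.

## 5 CONCLUSION

The SNR of the usual variational SMC gradient follows a $\sqrt{KT}$ law when the proposal contracts in mean square along posterior paths. When it expands in a nondegenerate model, the variance grows exponentially, and extra particles cannot remove this growth. The critical case $\rho=1$, unbounded weights and unbounded transition means are not treated here.

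## APPENDIX

The constants $c,C>0$ may change from line to line. They never depend on $K$, $T$, the time indices or the starting law. We assume $K\ge K_0\geq 3$ and enlarge $K_0$ finitely many times. A function of one state is applied to a path through its last coordinate.

## A. AUXILIARY RESULTS

Lemmas 1, 2 and 4 apply to a filter started at any time from any law. Their constants depend only on $B$ and $\delta$. By Jensen's inequality, $\mathbb E_zw_t\ge c_0:=B^{-1/\delta}$. Put

$$Q_t(z,dz')=q_t(z'|z)w_t(z,z')\,dz',\qquad h_{s,t}=Q_{s+1}\cdots Q_t1,\qquad h_{t,t}=1 .$$

Under $\Pi^\nu_{s,t}$, the states after time $s$ form a Markov chain with kernels

$$P_{u,t}(z,dz')=Q_u(z,dz')\,h_{u,t}(z')/h_{u-1,t}(z).$$

**Lemma 1.** *There are $\alpha,\beta\in(0,1)$ such that, for all $z,\tilde z$ and $0\le F\le1$:*

- *(a) $\sup h_{s,t}\le C\inf h_{s,t}$, and $cQ_u\le P_{u,t}\le CQ_u$.*
- *(b) $P_{u,t}F(z)\le Cq_uF(z)\le C'\big(P_{u,t}F(\tilde z)\big)^\alpha$.*
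- *(c) $\|P_{u,t}(z,\cdot)-P_{u,t}(\tilde z,\cdot)\|_{\rm TV}\le\beta$.*

*Proof.* By (A1) and Cauchy–Schwarz, $q_uF(z)\le(B\,q_uF(\tilde z))^{1/2}$. By (A2) and Hölder's inequality, $q_uF\le C(Q_uF)^{\delta/(1+\delta)}$. With $\alpha=\delta/(2+2\delta)$, it follows that

$$Q_uF(z)\le Bq_uF(z)\le C(Q_uF(\tilde z))^\alpha. \tag{4}$$

Let $R_u=\sup h_{u,t}/\inf h_{u,t}$, which is finite. For $F=h_{u,t}/\sup h_{u,t}$ we have $\inf Q_uF\ge c_0/R_u$. So (4) gives $R_{u-1}\le CR_u^{1-\alpha}$. Since $R_t=1$, induction gives $R_u\le C^{1/\alpha}$.

Also $c_0\inf h_{u,t}\le h_{u-1,t}\le B\sup h_{u,t}$, which completes (a). Part (b) follows from (a) and (4). By (b), a set of probability at least $1/2$ from $z$ has probability at least $c$ from $\tilde z$. This gives (c) with $\beta=\max(1/2,1-c)$. ∎

By (a), for $s\le u\le t$, the marginal of $\Pi^\nu_{s,t}$ on $z_{0:u}$ has density between $c$ and $C$ with respect to $\Pi^\nu_{s,u}$. We call this a *change of horizon*.

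Define

$$\tilde w_t=\frac{w_t}{\eta_t(w_t)}\le C,\qquad \mathcal R_t=\prod_{u\le t}\frac{\hat Z_u}{\eta_u(w_u)},\qquad \Xi_t=\mathcal R_t\Pi_t^K=\frac{\mathcal R_{t-1}}K\sum_k\tilde w_t^k\delta_{X_t^k}.$$

Then $\Xi_t(1)=\mathcal R_t\le C^t$, and induction gives $\mathbb E\,\Xi_t=\Pi_t$.

**Lemma 2.** *For a path function $F\ge0$, $s<t$ and $\nu=\Pi_s^K$,*

$$e^{-C(t-s)/K}\,\Pi^\nu_{s,t}(F)\le\mathbb E[\Pi_t^K(F)\mid\mathcal F_s]\le e^{C(t-s)/K}\,\Pi^\nu_{s,t}(F). \tag{5}$$

*Moreover, $\|\mathcal R_t-1\|_r\le C_r\,t/\sqrt K$ for $r\ge1$ and $t\le K$.*

*Proof.* Let $F_u(z_{0:u})$ be the integral of $F$ under the kernels $P_{u+1,t},\dots,P_{t,t}$. Set $Y_u=\Pi_u^K(h_{u,t}F_u)/\Pi_u^K(h_{u,t})$. Then $Y_s=\Pi^\nu_{s,t}(F)$ and $Y_t=\Pi_t^K(F)$.

Condition on $\mathcal F_{u-1}$. The variables

$$W^k=w_u^k\,h_{u,t}(X_u^k)\big/\Pi^K_{u-1}(h_{u-1,t})$$

are i.i.d. with mean one, and $cw_u^k\le W^k\le C$. By symmetry,

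$$\mathbb EY_u=\mathbb E\Big[W^1F_u(X_u^1)\frac K{W^1+\dots+W^K}\Big],\qquad \mathbb E[W^1F_u(X_u^1)]=Y_{u-1}.$$

Given $X_u^1$, Jensen's inequality bounds the mean of the fraction below by $K/(C+K-1)$.

For the upper bound, discard $W^1$ from the denominator and let $\bar W$ be the average of the other variables. For $K-1\ge2/\delta$, the AM–GM inequality gives

$$\mathbb E\bar W^{-2}\le\big(\mathbb E(W^1)^{-2/(K-1)}\big)^{K-1}\le\big(\mathbb E(W^1)^{-\delta}\big)^{2/\delta}\le C .$$

Therefore $\mathbb E\bar W^{-1}=1+\mathbb E[(\bar W-1)^2/\bar W]\le1+C/K$ by Cauchy–Schwarz. Iterating over $u$ proves (5).

Now let $\bar W_u$ average all $K$ variables at step $u$. The product $\bar W_1\cdots\bar W_t$ telescopes to $\mathcal R_t$. Hoeffding's lemma gives

$$\mathbb E[\bar W_u^r\mid\mathcal F_{u-1}]\le e^{Cr^2/K},\qquad \mathbb E[|\bar W_u-1|^r\mid\mathcal F_{u-1}]\le C_rK^{-r/2}.$$

For $t\le K$, consecutive partial products thus differ by at most $C_rK^{-1/2}$ in $L^r$. Summing the differences proves the claim. ∎

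For $s<t$, let $G_t^{[s]}$ be $G_t$ computed after resetting $D_s$ to zero.

**Lemma 3.** *There is $p\in(2,4]$, depending only on $B$ and $\varepsilon$, such that*

$$\|G_t\|_p+\|G_t^{[s]}\|_p\le C\sqrt{M_t},\qquad\|G_t-G_t^{[s]}\|_p\le C\sqrt{M_t}\,e^{-c(t-s)} .$$

*Proof.* Choose $p$ with $B^{p-2}\le e^{\varepsilon/4}$, and $K_0$ with $C/K_0\le\varepsilon/4$ for the constant in (5). Expand

$$\ell_t=\xi_t+\sum_{u=1}^{t-1}\ell_{t,u},\qquad\ell_{t,u}=a_t^\top J_{t-1}\cdots J_{u+1}b_u .$$

Put $n=t-1-u$. Apply Jensen's inequality and then (5), conditionally on $\mathcal F_{u-1}$. Under the resulting posterior, integrate $|a_t|^p$ using $P_{t,t}\le Cq_t$. Next integrate the Jacobian product given $z_u$, changing the horizon to $t-1$. Finally integrate $|b_u|^p$ using $P_{u,t}\le Cq_u$. This yields

$$\mathbb E|\Pi_t^K(\ell_{t,u})|^p\le Ce^{\varepsilon n/4}B^{(p-2)n}\lambda_{u,t-1}\le Ce^{-\varepsilon n/2}M_t .$$

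Similarly, $\|\Pi_t^K(\xi_t)\|_p\le C$. The reset removes exactly the terms with $u\le s$. Minkowski's inequality and $M_t^{1/p}\le M_t^{1/2}$ finish the proof. ∎

Let $\hat z_t\in(\mathbb R^d)^K$ list the time-$t$ states selected as parents for step $t+1$. These populations form a Markov chain.

**Lemma 4.** *For two filters started at time $s$ from arbitrary laws, the laws of $\hat z_{s+n}$ differ by at most $Ce^{-cn/\log K}$ in total variation.*

*Proof.* Take $s=0$ and $n=\lceil\log K/\log(1/\beta)\rceil$. It suffices to show that the laws of $\hat z_{n+1}$ differ by at most $1-c$. Indeed, conditioning on one further propagation step then bounds the Dobrushin coefficient of any $n+2$ steps of the chain by $1-c$, and these coefficients are submultiplicative.

1. *Filter error.* Let $\Omega=\{1/2\le\mathcal R_u\le2\text{ for all }u\le n\}$. Lemma 2 gives $\mathbb P(\Omega^c)\le Cn^3/K$. We claim that every bounded function $F$ of the state satisfies

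$$\mathbb E\big[1_\Omega(\Pi_n^K(F)-\Pi_n(F))^2\big]\le C\,\Pi_n(F^2)/K. \tag{6}$$

We may assume $\Pi_n(F)=0$. For each $u$, put $P=P_{u+1,n}\cdots P_{n,n}$ and $F_u=h_{u,n}\,PF/\Pi_u(h_{u,n})$. Lemma 1(c) and Cauchy–Schwarz give

$$(PF)^2\le2\beta^{n-u}\big(P(F^2)+\Pi_n(F^2)\big).$$

Integrating under $\Pi_n$ and using Lemma 1(a), we obtain $\Pi_u(F_u^2)\le C\beta^{n-u}\Pi_n(F^2)$.

The sequence $\Xi_u(F_u)$ is a martingale from $0$ to $\mathcal R_n\Pi_n^K(F)$. Its $u$th increment has conditional variance at most $CK^{-1}\mathcal R_{u-1}\mathbb E[\Xi_u(F_u^2)|\mathcal F_{u-1}]$. Multiply this increment by $1\{\mathcal R_{u-1}\le2\}$, which changes nothing on $\Omega$. The resulting martingale has second moment at most $CK^{-1}\sum_u\Pi_u(F_u^2)$. This proves (6).

2. *Resampling by Poisson processes.* Attach to each particle at time $n+1$ an independent Poisson process of rate $w_{n+1}^k$. In the superposition, the labels of successive arrivals are i.i.d. with probabilities proportional to the weights. The first $K$ arrivals therefore generate $\hat z_{n+1}$.

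Let $\tau=2/c_0$. The *mark* of a particle is its new state together with its arrivals in $[0,\tau]$. Given $\mathcal F_n$, the marks are i.i.d. Each has mean arrival count at least $2$ and bounded variance. By Chebyshev's inequality, outside an event of probability $C/K$ there are at least $K$ arrivals in $[0,\tau]$. In that case $\hat z_{n+1}$ is a fixed function of the marks.

As reference measure for marks, take Lebesgue measure times the law of a rate-$B$ Poisson process on $[0,\tau]$. Given a parent $z$, a mark $y$ with state $z'$ and $j$ arrivals has density

$$\chi_y(z)=q_{n+1}(z'|z)\,(w/B)^je^{(B-w)\tau}\le e^{B\tau}\,\overline q_{n+1}(z'),\qquad w=w_{n+1}(z,z').$$

The mark density given $\mathcal F_n$ is thus $y\mapsto\Pi_n^K(\chi_y)$.

3. *Comparison of the two filters.* For densities $\pi,\pi'$, write $d_H^2(\pi,\pi')=\int(\sqrt\pi-\sqrt{\pi'})^2$, which is at most $\int(\pi-\pi')^2/\pi'$. By (6),

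$$\mathbb E\big[1_\Omega\, d_H^2\big(\Pi_n^K(\chi),\Pi_n(\chi)\big)\big]\le\frac CK\int\frac{\Pi_n(\chi_y^2)}{\Pi_n(\chi_y)}\,dy\le\frac CK\int\overline q_{n+1}\le\frac CK .$$

By Lemma 1(c), the two exact laws of $z_n$ differ by at most $\beta^n\le1/K$ in total variation. Their mark densities therefore have $d_H^2\le2/K$.

Run the two particle filters independently to time $n$. By the triangle inequality and Markov's inequality, with probability at least $1/2$ their conditional mark densities satisfy $d_H^2\le C/K$. On this event their $K$-fold products have Hellinger affinity $(1-d_H^2/2)^K\ge c$. Since $\int\min(\pi,\pi')\ge\frac12(\int\sqrt{\pi\pi'})^2$, the unconditional laws of the mark vectors differ by at most $1-c$. The laws of $\hat z_{n+1}$ then differ by at most $1-c+C/K$, which suffices for large $K_0$. ∎

**Lemma 5.** *Let $t_1,\dots,t_j\le n$, and suppose $\mathbb E\prod_i\Xi_{t_i}(|F_i|)<\infty$ for some $K\ge j$. Then $\mathbb E\prod_i\Xi_{t_i}(F_i)$ is a polynomial in $1/K$ of degree at most $jn$, with constant term $\prod_i\Pi_{t_i}(F_i)$.*

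*Proof.* More generally, integrate a nonnegative function of $j$ paths against $\Xi_{t_1}\otimes\dots\otimes\Xi_{t_j}$. Suppose the latest time $t$ occurs $j'$ times. Expand those $j'$ factors over particles, and group the terms by the partition that records which particle indices coincide.

Condition on $\mathcal F_{t-1}$. A partition with $i$ blocks contributes the coefficient $K(K-1)\cdots(K-i+1)/K^{j'}$ times an integral of the same form, with $\Xi_{t-1}$ in place of each $\Xi_t$. Each block uses one copy of $\Xi_{t-1}$, and the other $j'-i$ copies are integrated against $1$. The new integrand does not depend on $K$.

The coefficient is a polynomial in $1/K$ of degree less than $j'$. Its constant term is $1$ if $i=j'$ and $0$ otherwise. Iterating down to time zero proves the claim for nonnegative functions. All coefficients are positive for $K\ge j$, so the hypothesis makes every integral finite. The signed case follows by linearity. ∎

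## B. PROOF OF PROPOSITION 1

*Proof.* We reduce to short time windows, approximate by polynomials on each window, and then match the polynomials across scales of $K$. In steps 2 and 3, constants may also depend on $m$.

**1. Localization.** Suppose two pairs of random variables have laws within $\zeta$ in total variation, and in both pairs the coordinates have $L^p$ norms at most $A$ and $A'$. By Hölder's inequality, their covariances differ by at most $CAA'\zeta^{1-2/p}$. The means of their first coordinates differ by at most $CA\zeta^{1-1/p}$.

For $s<t$, take $u=\lfloor(s+t)/2\rfloor$. Given the history through resampling at time $u$, the law of $G_t^{[u]}$ depends only on $\hat z_u$. By Lemma 4, the law of $(G_s,G_t^{[u]})$ is within $Ce^{-c(u-s)/\log K}$ of the product of its marginals. Together with Lemma 3, this gives

$$|\operatorname{Cov}(G_s,G_t)|\le C\sqrt{M_sM_t}\,e^{-c(t-s)/\log K},\qquad s\le t. \tag{7}$$

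Cauchy–Schwarz gives $\sum_s\sqrt{M_sM_{s+n}}\le H$ and $\sum_t\sqrt{M_t}\le\sqrt{TH}$. Hence

$$\operatorname{Var}\Delta_K\le CH\log K,\qquad|\mathbb E\Delta_K|\le C\sqrt{TH}. \tag{8}$$

Fix $L\ge1$. For each $t$, start a fresh filter at time $\max(t-3L,0)$ from the point $z_0$, with zero state derivative. Call its increments $G'_s$. They satisfy Lemma 3 with the same $M_s$. If $t\le3L$, this is the original filter.

If $t>3L$ and $t-L\le s\le t$, reset the state derivatives of both filters at time $t-2L$. Lemma 3 bounds the effect of this reset, and Lemma 4 compares the two laws of $\hat z_{t-2L}$. We obtain

$$|\operatorname{Cov}(G_s,G_t)-\operatorname{Cov}(G'_s,G'_t)|\le C\sqrt{M_sM_t}\,e^{-cL/\log K}.$$

Define

$$\Psi_{t,L}(K)=\operatorname{Var}G'_t+2\sum_{\max(1,t-L)\le s<t}\operatorname{Cov}(G'_s,G'_t).$$

Using (7) for the lags above $L$, and treating the means in the same way,

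$$\begin{aligned}\Big|\operatorname{Var}\Delta_K-\sum_t\Psi_{t,L}(K)\Big|&\le CH(L+\log K)\,e^{-cL/\log K},\\ \Big|\mathbb E\Delta_K-\sum_t\mathbb EG'_t\Big|&\le C\sqrt{TH}\,e^{-cL/\log K}.\end{aligned} \tag{9}$$

**2. Polynomial approximation.** In this step $\mathcal R_s$, $\Xi_s$ and $\ell_s$ refer to a fresh filter, which runs for at most $3L$ steps. Put

$$\tilde G_s=\Xi_s(\ell_s)\sum_{i=0}^{2m+1}(1-\mathcal R_s)^i=G'_s\big(1-(1-\mathcal R_s)^{2m+2}\big).$$

For $K\ge\max(K_0,9L^2)$, Lemmas 2 and 3 and Hölder's inequality give

$$\|G'_s-\tilde G_s\|_2\le C\sqrt{M_s}\,(L^2/K)^{m+1}. \tag{10}$$

By Lemma 5, $\operatorname{Cov}(\tilde G_s,\tilde G_t)=\mathsf P(1/K)$ for a polynomial $\mathsf P$ of degree at most $n=\lceil CL\rceil$. Let $K_1=\max(K_0,9L^2,2n^2)$. For all integers $K\ge K_1$ we have $|\mathsf P(1/K)|\le A:=C\sqrt{M_sM_t}$.

The Markov brothers' inequality states that a polynomial of degree at most $n$ satisfies $\|\mathsf P'\|_I\le2n^2|I|^{-1}\|\mathsf P\|_I$ on any interval $I$, in the supremum norm. Take $I=[0,1/K_1]$. Every point of $I$ is within $1/(2K_1^2)$ of some $1/K$ with $K\ge K_1$. Therefore

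$$\|\mathsf P\|_I\le A+(n^2/K_1)\|\mathsf P\|_I,$$

and so $\|\mathsf P\|_I\le2A$. Applying the inequality $m+1$ more times gives $\|\mathsf P^{(m+1)}\|_I\le CAL^{4m+4}$.

By Taylor's theorem and (10), for $K\ge K_1$ the covariance of $G'_s$ and $G'_t$ is within $C\sqrt{M_sM_t}\,L^{4m+4}K^{-m-1}$ of a fixed polynomial in $1/K$ of degree at most $m$.

**3. Matching scales.** Let $N\ge N_0$ be a power of two, and take $L=\lceil(\log N)^3\rceil$. Here $N_0$ is a power of two, depending only on $B,\delta,\varepsilon,m$, so large that $N\ge\max(K_1,m)$ for all such $N$. By (9) and step 2, there is a polynomial $\mathsf P_N$ of degree at most $m$ with

$$|\operatorname{Var}\Delta_K-\mathsf P_N(1/K)|\le CHN^{-m-1/2},\qquad N\le K\le4N. \tag{11}$$

Choose $m+1$ integers in $[2N,4N]$ with gaps at least $N/m$. By (11), $\mathsf P_N$ and $\mathsf P_{2N}$ differ by at most $CHN^{-m-1/2}$ at their reciprocals. Lagrange interpolation shows that the $j$th coefficients differ by at most $CHN^{j-m-1/2}$.

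For $j\le m$ this is summable over powers of two. So $\mathsf P_N$ converges to a polynomial $\mathsf P_\infty$, and their $j$th coefficients also differ by at most $CHN^{j-m-1/2}$. Interpolation and (8) bound the coefficients of $\mathsf P_{N_0}$, and hence those of $\mathsf P_\infty$, by $CH$. It follows that

$$|\operatorname{Var}\Delta_K-\mathsf P_\infty(1/K)|\le CHK^{-m-1/2}$$

for $K\ge N_0$. By (8), this extends to $K_0\le K<N_0$. Dropping the term of degree $m$ leaves a remainder of at most $CHK^{-m}$.

Steps 2 and 3 apply equally to $\mathbb EG'_t$, with $\sqrt{M_t}$ in place of $\sqrt{M_sM_t}$ and $\sqrt{TH}$ in place of $H$. Asymptotic expansions are unique, so the coefficients do not depend on $m$ or $\varepsilon$. It remains to prove (2) and to show that the variance has no constant term.

**4. Leading coefficients.** Fix $T$ and let $K\to\infty$. Writing $\bar G_t=G_t-\Pi_t(\ell_t)$, we have

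$$\bar G_t=\Xi_t(\bar\ell_t)+\bar G_t(1-\mathcal R_t).$$

Both terms tend to zero in $L^2$, the first by Lemma 5 and the second by Lemmas 2 and 3. This identifies $\mu_{0,T}$.

Since $\bar G_t$ is bounded in $L^p$, it also tends to zero in $L^{p'}$ for $2<p'<p$. The second term is therefore $o(K^{-1/2})$ in $L^2$.

The $s$th martingale increment of $\sum_t\Xi_t(\bar\ell_t)$ is $\mathcal R_{s-1}K^{-1}\sum_k\Phi_s(X_s^k)$ minus its conditional mean. The densities in (2) are bounded, so $\Phi_s\in L^2(\eta_s)$. Thus

$$K\operatorname{Var}\sum_t\Xi_t(\bar\ell_t)=\sum_s\mathbb E\Big[\Xi_{s-1}(1)\,\Xi_{s-1}\big(q_s(\Phi_s^2)\big)-\Xi_{s-1}(q_s\Phi_s)^2\Big].$$

By Lemma 5 and $\eta_s(\Phi_s)=0$, the right side tends to $\sum_s\eta_s(\Phi_s^2)$. The same is then true of $K\operatorname{Var}\Delta_K$. ∎

## C. PROOF OF PROPOSITION 2

*Proof.* **1. The stable case.** Choose $\varepsilon$ with $e^\varepsilon\rho<1$. Then

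$$H\le\sum_{s=0}^{T-1}\sum_{n\ge0}e^{\varepsilon n}\lambda_{s,s+n}.$$

The inner sums are stationary and integrable. Birkhoff's theorem gives $\sup_TH/T<\infty$ almost surely.

Fix $K$ and $L$. For $t>3L$, both $\Psi_{t,L}(K)$ and $\mathbb EG'_t$ are fixed bounded functions of $y_{t-3L+1:t}$. Their time averages converge almost surely to constants. Letting $L\to\infty$ in (9) shows that $\operatorname{Var}\Delta_K/T$ and $\mathbb E\Delta_K/T$ have deterministic limits for each $K\ge K_0$.

By (1), uniformly in $T$,

$$\frac{\mathbb E\Delta_K}T=\frac{\mu_{0,T}}T+O(1/K),\qquad\frac{K\operatorname{Var}\Delta_K}T=\frac{v_{1,T}}T+O(1/K).$$

Letting $K\to\infty$ shows that $\mu_{0,T}/T$ and $v_{1,T}/T$ converge to constants. The same two estimates give the joint limit in (i).

**2. Growth of the state derivative.** Now let $\rho>1$ and assume (A4). Constants may also depend on $d$, $\mathbf b$ and $\rho$. Collect the $d$ state derivatives in the matrix

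$$\mathbf D_T=\sum_{s=1}^TJ_T\cdots J_{s+1}\mathbf b .$$

Put $U_T(z)=\Pi^z_{0,T}(\|\mathbf D_T\|_F^2)$ and $U_T^*=\mathbf E\sup_zU_T(z)$.

If $\mathbf D^{[1]}$ denotes the derivative reset at time $1$, then

$$J_{T+1}\cdots J_2\mathbf b=\mathbf D_{T+1}-\mathbf D^{[1]}_{T+1}.$$

The first term on the right has norm at most $B\|\mathbf D_T\|_F+C$, and we bound it after a change of horizon. Given $z_1$, the second is the length-$T$ derivative for the shifted inputs. Stationarity, $\|J_1\|\le B$ and the invertibility of $\mathbf b$ now give

$$\mathbf E\lambda_{0,T+1}\le C(U_T^*+1). \tag{12}$$

We next pass from the supremum to the actual starting point. The matrix $\mathbf D_T$ depends only on $z_{1:T}$. Hence $U_T=P_{1,T}F$ for a function with $0\le F\le A_T:=CT\sum_{s=1}^T\lambda_{s,T}$. Lemma 1(b) and Hölder's inequality give

$$U_T^*\le C\big(\mathbf EU_T(z_0)\big)^\alpha(\mathbf EA_T)^{1-\alpha}. \tag{13}$$

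By (3), $\mathbf EA_T\le\rho^Te^{o(T)}$. Choose $\mathcal T$ along which $(\mathbf E\lambda_{0,T+1})^{1/T}\to\rho$, taking all $T$ if (3) is a limit. Then (12) and (13) give $\mathbf EU_T(z_0)\ge\rho^Te^{-o(T)}$ on $\mathcal T$. By (5),

$$\mathcal D_T:=\mathbf E\,\mathbb E\,\Pi_T^K(\|\mathbf D_T\|_F^2)\ge\rho^Te^{-CT/K-o(T)},\qquad T\in\mathcal T, \tag{14}$$

where the $o(T)$ term does not depend on $K$.

**3. Variance.** Consider one of the $d$ parameters, and let $\zeta=\mathbb E[G_T|\mathcal F_{T-1}]$. Since $\hat Z_T\le B$,

$$|G_T-\zeta|\ge\frac1B\Big|\frac1K\sum_kw_T^k\big(\ell_T(X_T^k)-\zeta\big)\Big| .$$

The second moment of an average of $K$ i.i.d. variables is at least $1/K$ times that of one variable. The earlier increments are $\mathcal F_{T-1}$-measurable, so

$$\operatorname{Var}\Delta_K\ge\mathbb E\operatorname{Var}(G_T|\mathcal F_{T-1})\ge\frac1{B^2K}\,\mathbb E\,(\Pi^K_{T-1}\otimes q_T)\big(w_T^2(\ell_T-\zeta)^2\big).$$

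For each parent path, (A3) and (A4) give

$$\mathbb E_z[w_T^2(\ell_T-\zeta)^2]\ge c\,\mathbb E_z|J_TD_{T-1}|^2-C\ge c'\,\mathbb E_z|D_T|^2-C' .$$

A single step of (5) gives, for $F\ge0$,

$$\mathbb E[\Pi_t^K(F)|\mathcal F_{t-1}]\le C(\Pi^K_{t-1}\otimes q_t)(F). \tag{15}$$

Summing over the parameters and averaging over inputs, we obtain

$$KV_{K,T}\ge c\,\mathcal D_T-C. \tag{16}$$

Let $\varepsilon<\frac12\log\rho$. Take $K_0$ large and remove finitely many horizons from $\mathcal T$. Then (14) and (16) give the lower bound in (a). For the upper bound, apply (1) with $m=1$ and with $\varepsilon/2$ in the definition of $H$, for which $\mathbf EH\le\rho^Te^{\varepsilon T/2+o(T)}$.

**4. Signal.** Jensen's inequality, (15), (A3) and Minkowski's inequality give

$$S_{K,T}^{1/2}\le C\sum_{t<T}(1+\mathcal D_t^{1/2}).$$

Put $r=\rho^{1/4}$. By (14), $\mathcal D_T/r^T$ is unbounded, so it attains a new maximum infinitely often. At such a horizon, $\mathcal D_t\le r^{t-T}\mathcal D_T$ for all $t\le T$. If the horizon is also large, then $S_{K,T}\le C\mathcal D_T$. With (16), this proves (b).

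For (c), Lemma 1(b) shows that each posterior step enters $\mathcal O$ with probability at least some $c_1\in(0,1)$. The product $J_t\cdots J_{s+1}$ is therefore nonzero with probability at most $(1-c_1)^{t-s-1}$. By Cauchy–Schwarz,

$$\sup_z\Pi^z_{s,t}(\|J_t\cdots J_{s+1}\|)\le C(1-c_1)^{(t-s)/2}\lambda_{s,t}^{1/2}.$$

Repeat the termwise estimate of Lemma 3 with exponent one. There are at most $T^2$ terms, so

$$S_{K,T}\le CT^4e^{CT/K}\max_{0\le n\le T}(1-c_1)^n\,\mathbf E\lambda_{0,n}.$$

The maximum grows at exponential rate at most $\max\{1,(1-c_1)\rho\}$, which is less than $\rho$. Dividing by the lower bound in (a) proves (c) for small $\varepsilon$, large $K_0$ and all but finitely many $T\in\mathcal T$. We remove those horizons from $\mathcal T$. ∎

## D. PROOF OF PROPOSITION 3

*Proof.* Put $\Sigma_q=(\Sigma^{-1}+\Lambda^{-1})^{-1}$. The proposal is

$$z'=\Sigma_q\Sigma^{-1}\psi(z)+\Sigma_q\Lambda^{-1}\gamma_t+\Sigma_q^{1/2}\epsilon .$$

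Its mean is bounded, so (A1) holds with the envelopes $\mathcal N(z';0,\Sigma_q)e^{\pm C(1+|z'|)}$. The log weight is $\log\mathcal N(\gamma_t;\psi(z),\Sigma+\Lambda)+u_t(z')$, where

$$u_t(z')=\log\frac{g(x_t|z')}{\mathcal N(z';\gamma_t,\Lambda)}=-\tfrac12z'^\top(\mathbf W^\top\Gamma^{-1}\mathbf W-\Lambda^{-1})z'+O(1+|z'|).$$

It is bounded above, and it is bounded below by $-C(1+|z'|^2)$. This gives (A2) for small $\delta$. The Jacobian $J_t=\Sigma_q\Sigma^{-1}\partial_z\psi(z)$ is bounded. The functions $a_t,b_t,\xi_t$ grow at most polynomially in $z'$, uniformly in $z$. This gives (A3).

For the encoder bias, $\mathbf b=\Sigma_q\Lambda^{-1}$ is invertible. Also, $a_t^\top v$ equals $\nabla u_t(z')^\top J_tv$ plus a term that does not depend on $z'$. To prove (A4), it thus suffices to bound

$$\inf_\zeta\mathbb E_z\big[w_t^2(\nabla u_t(z')^\top e-\zeta)^2\big]$$

below, uniformly over unit vectors $e$. This quantity is continuous in $(e,\psi(z),x_t,\gamma_t)$, which ranges within a compact set. If it vanished at some point of that set, $u_t$ would be affine along every line parallel to $e$. That is impossible, because $u_t\to-\infty$ in both directions. Hence (A4) holds after enlarging $B$.

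If $\psi$ is constant on an open set, $J_t$ vanishes there, and the lower envelope gives that set uniformly positive probability. Finally, $\Lambda=\kappa\Sigma$ gives $J_t=\frac\kappa{1+\kappa}\partial_z\psi$. The posteriors $\Pi^z_{s,t}$ do not depend on the proposal, so the formula for $\rho$ follows. ∎
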